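\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\bV}{\bs V}
\newcommand{\bX}{\bs X}
\newcommand{\bY}{\bs Y}
\newcommand{\bv}{\bs v}
\newcommand{\bx}{\bs x}
\newcommand{\by}{\bs y}
\newcommand{\bz}{\bs z}
\newcommand{\Rc}{R_{\mathrm c}}
\newcommand{\Ec}{E_{\mathrm c}}
\newcommand{\EJ}{E_{\mathrm J}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Random Coding Is Optimal for Unmatched Lossy Source-Channel Coding Just Below the Critical Rate of the BSC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the excess-distortion exponent of a discrete memoryless source sent over a binary symmetric channel, on an interval of rates just below the critical rate. There Csisz\'ar's upper and lower bounds differ, and we show that the random-coding bound is the exact one. The result needs a positive distortion threshold, a positive rate-distortion function, and a source that is not matched to the channel. For a given source, distortion measure and threshold, the last condition excludes finitely many crossover probabilities. The proof shows that, on an unmatched source type, the encoder of any code attaining the sphere-packing exponent acts as an optimal vector quantizer.
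\end{abstract}

\section{Introduction}
We consider lossy joint source-channel coding (JSCC) of a memoryless source with positive distribution $P_V$ on a finite alphabet $\mcl V$. The channel $W$ is a binary symmetric channel (BSC) with crossover probability $p\in(0,\frac12)$. Reproduction letters lie in a finite alphabet $\hat{\mcl V}$, and $d:\mcl V\times\hat{\mcl V}\to[0,\infty)$ is a distortion measure with the usual normalization $\min_a d(v,a)=0$.

A code assigns a codeword $\bx_{\bv}\in\{-1,1\}^n$ to each $\bv\in\mcl V^k$, and a reproduction $g(\by)\in\hat{\mcl V}^k$ to each channel output. We say that $\hat{\bv}$ \emph{covers} $\bv$ if $\sum_i d(v_i,\hat v_i)\le k\Delta$. An error occurs when $g(\bY)$ does not cover $\bV$. The exponent $\EJ(P_V,t,\Delta)$ is the supremum of all $E$ for which some codes with $k/n\to t$ have error probability
\begin{align}
p_e\le e^{-nE+o(n)}.
\end{align}

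For lossless transmission, exponents were first obtained by Gallager \cite[Prob.~5.16]{gallager} and Csisz\'ar \cite{cs80}. Csisz\'ar later gave random-coding, expurgated and sphere-packing bounds under a distortion threshold \cite{cs82}; see also \cite{zhong}. These determine $\EJ$ when the dominant source type requires a rate no smaller than the critical rate of the channel. For lower rates, Moeini and Guill\'en i F\`abregas \cite{moeini} recently attained the lossless random-coding and expurgated exponents with one ensemble. As in \cite{rgv}, their construction keeps all pairs of codewords apart. With a distortion threshold, nearby source sequences need not have distant codewords, and one may ask whether this freedom yields a larger exponent.

Sometimes it does. For a binary symmetric source with Hamming distortion and $t=1$, uncoded transmission attains the sphere-packing exponent at every rate (see \cite{gastpar,kw} on uncoded transmission). The channel reliability function is therefore not an upper bound on $\EJ$. In particular, the theorem of Barg and McGregor \cite{barg}, extended by Burnashev \cite{burnashev}, that random coding is optimal for the BSC just below the critical rate does not settle the lossy problem. One can extract a channel code from a JSCC code by packing source sequences, as in the adversarial setting \cite{kmp}. This loses the difference between the covering rate and the packing rate.

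In this paper we prove that, just below the critical rate, a gain over random coding requires an exact coincidence between the source and the channel, which we call matching. Without it, $\EJ$ equals the random-coding exponent on an interval below the critical rate (Theorem~\ref{thm:main} and its corollaries). We know of no earlier exact result in this range for general discrete sources with positive distortion. The main step, Theorem~\ref{thm:digital}, shows that unmatched codes attaining the sphere-packing exponent have no analog component. The results concern the BSC only, and the interval comes from a compactness argument, so its length is not explicit.

The final step of the converse adapts the straight-line argument of Shannon, Gallager and Berlekamp \cite{sgb}. The proof of Theorem~\ref{thm:digital} borrows three known ideas: revealing a few random coordinates \cite{montanari}, Marton's sequential coupling \cite{marton}, and the principle that an almost linear Boolean function essentially depends on one variable \cite{fkn}.

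\subsection{Notation}
Logarithms are natural, $h$ is the binary entropy function and $\dH$ is Hamming distance. Vectors are boldface. We write $\bx_J$ for the restriction of $\bx$ to $J$, and $\bx_{\sim j}$ for $\bx$ with coordinate $j$ removed. The type class of $P$ is $\mcl T^k(P)$, and we use standard facts about types \cite[Ch.~2]{ck}. The BSC with crossover probability $\tau$ is $W_\tau$, and
\begin{align}
R_\tau\triangleq\log2-h(\tau),\qquad E_\tau\triangleq D(\tau\|p).
\end{align}
The letters $c$ and $C$ denote positive constants that do not depend on the blocklength and may change between occurrences.

\subsection{Preliminaries}
Let $\tau_{\mathrm c}=\sqrt p/(\sqrt p+\sqrt{1-p})$. The critical rate is $\Rc=R_{\tau_{\mathrm c}}$. Put $\Ec=E_{\tau_{\mathrm c}}$ and
\begin{align}
E_0\triangleq\Rc+\Ec=\log\frac{2}{1+2\sqrt{p(1-p)}}.
\end{align}
The sphere-packing exponent is given by $E_{\mathrm{sp}}(R_\tau)=E_\tau$ for $p\le\tau\le\frac12$, and vanishes above capacity. The random-coding exponent $E_{\mathrm r}(R)$ equals $E_{\mathrm{sp}}(R)$ for $R\ge\Rc$. For $R<\Rc$ it equals $E_0-R$, which is strictly smaller.

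Let $R(P,\Delta)$ be the rate-distortion function. We assume throughout that $\Delta>0$ and $R(P_V,\Delta)>0$. Then \cite{cs82}
\begin{align}\label{eq:cs}
\min_P\big[tD(P\|P_V)+E_{\mathrm r}(tR(P,\Delta))\big]\le\EJ(P_V,t,\Delta)\le\min_P\big[tD(P\|P_V)+E_{\mathrm{sp}}(tR(P,\Delta))\big].
\end{align}

Call $(P,\Delta)$ \emph{regular} if $P$ is positive, $\Delta>0$ and $R(P,\Delta)>0$. For such a pair there are $\lambda>0$ and $\alpha(v)>0$ with \cite[Sec.~9.4]{gallager}
\begin{align}
R(P,\Delta)=\sum_vP(v)\log\alpha(v)-\lambda\Delta,\qquad \sum_vP(v)\alpha(v)e^{-\lambda d(v,a)}\le1\quad\text{for all }a.
\end{align}
Fix one such choice, and define the backward test channel
\begin{align}\label{eq:B}
B_a(v)=B(v|a)\triangleq\frac{P(v)\alpha(v)e^{-\lambda d(v,a)}}{\sum_{v'}P(v')\alpha(v')e^{-\lambda d(v',a)}}\ \ge\ P(v)\alpha(v)e^{-\lambda d(v,a)}.
\end{align}
If two columns of $d$ differ by a constant, the larger can be deleted without loss. We may thus assume that the distributions $B_a$ are distinct, so that
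\begin{align}\label{eq:bhat}
\sum_{\bv}\sqrt{B^k(\bv|\hat{\bv})B^k(\bv|\hat{\bv}')}\le e^{-c\,\dH(\hat{\bv},\hat{\bv}')}.
\end{align}

We also use the tensorization of strong data-processing inequalities \cite{raginsky}. If distributions $Q_i$ and channels $K_i$ satisfy $D(PK_i\|Q_iK_i)\le\kappa D(P\|Q_i)$ for all $P$ and $i$, then the same inequality holds for $\prod_iQ_i$ and $\prod_iK_i$.

\section{Structure of Optimal Codes}
Fix $\tau\in(p,\frac12)$, a regular pair $(P,\Delta)$, and $t$ with $tR(P,\Delta)=R_\tau$. We call $(P,\Delta)$ \emph{matched to} $\tau$ if
\begin{align}\label{eq:match}
B_a(\mcl S)=\tau\quad\text{for some }a\in\hat{\mcl V}\text{ and }\mcl S\subseteq\mcl V.
\end{align}
This says that a binary function of one source letter can play the role of the channel noise, as it does in uncoded transmission. A given pair is matched to finitely many values of $\tau$.

Consider codes with $n\to\infty$, possibly along a subsequence, with $k/n\to t$ and thresholds $\Delta_n\to\Delta$. Let $\bV$ be uniform on a set $\mcl A\subseteq\mcl T^k(P_n)$, where $P_n\to P$ and $\log|\mcl A|=kH(P)+o(n)$. Write $\bX=\bx_{\bV}$. We call the sequence \emph{$\tau$-optimal} if its error probability over $W$ satisfies
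\begin{align}\label{eq:opt}
p_e\le e^{-nE_\tau+o(n)}.
\end{align}
By \eqref{eq:B}, uniformly over $\bv\in\mcl A$ and all $\hat{\bv}$ covering $\bv$,
\begin{align}\label{eq:cover}
-\log B^k(\bv|\hat{\bv})\le\log|\mcl A|-nR_\tau+o(n).
\end{align}
For all other pairs the left side is at most $Cn$.

\begin{theorem}\label{thm:digital}
Let $(P,\Delta)$ be regular and not matched to $\tau\in(p,\frac12)$, and let $tR(P,\Delta)=R_\tau$. Then every $\tau$-optimal sequence satisfies
\begin{align}
H(\bX)=kR(P,\Delta)+o(n).
\end{align}
Suppose also that its error probability over $W_\tau$ vanishes, and let $\bY,\bY'$ be conditionally independent outputs of $W_\tau^n$ with input $\bX$. Then
\begin{align}\label{eq:stable}
\E\,\dH(g(\bY),g(\bY'))=o(n).
\end{align}
\end{theorem}

Thus the codeword carries no more information than the index of an optimal quantizer. The assumption on matching cannot be dropped, since uncoded transmission of a binary symmetric source has $H(\bX)=n\log2$.

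The proof uses three lemmas. The first splits the block into two parts.

\begin{lemma}\label{lem:list}
Let $\bV$ be uniform on $\mcl A$, consider any code, and let $J$ be a set of $N$ coordinates. Let $\bY_1$ be the output of $W_\tau$ on $J^c$. Let $p_e(\bv,\by_1)$ be the error probability given $\bv$ and $\by_1$ when $W$ is used on $J$. Define $\mcl L(\by_1)$ as the set of $\bv\in\mcl A$ such that
\begin{align}
|\dH((\bx_{\bv})_{J^c},\by_1)-\tau(n-N)|&\le n^{2/3},\label{eq:L1}\\
\PP[\bV=\bv|\bY_1=\by_1]&\le|\mcl A|^{-1}e^{(n-N)R_\tau+n^{3/4}},\label{eq:L2}\\
p_e(\bv,\by_1)&\le p_e\,e^{(n-N)E_\tau+n^{3/4}}.\label{eq:L3}
\end{align}
Then $\PP[\bV\in\mcl L(\bY_1)]\to1$.
\end{lemma}

The second lemma excludes hybrid codes. If the codeword carries more information than a quantizer index, then on a small set of coordinates it is completely unpredictable from the other outputs.

\begin{lemma}\label{lem:analog}
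Suppose that a $\tau$-optimal sequence has $\max_{\bx}\PP[\bX=\bx]\le e^{-n(R_\tau+b)}$ for some $b>0$. Let $\bY$ be the output of $W_\tau^n$. For every $\epsilon_n\to0$ there are sets $J$ of size $N$ with $\epsilon_nn=o(N)$ and
\begin{align}\label{eq:analog}
H(\bX_J|\bY_{J^c})=N\log2-o(N).
\end{align}
\end{lemma}

The third lemma shows that such a fully analog code forces matching.

\begin{lemma}\label{lem:rigid}
Let $B$ be a positive stochastic matrix with distinct rows. For $N\to\infty$, let $\bX$ be uniform on $\{-1,1\}^N$ and jointly distributed with $\bV\in\mcl V^k$, where $k=k(N)$ is arbitrary. Let $\bY$ be the output of $W_{\tau_N}^N$ with input $\bX$, where $\tau_N\to\tau\in(0,\frac12)$. Suppose that $H(\bX|\bV)=o(N)$ and that, for some maps $g$,
\begin{align}
\Gamma\triangleq\E[-\log B^k(\bV|g(\bY))]-H(\bV|\bY)=o(N).
\end{align}
Then \eqref{eq:match} holds.
\end{lemma}

The proofs of the lemmas and theorems are collected in Section~\ref{sec:proof}.

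\section{Exact Error Exponents}
\begin{theorem}\label{thm:main}
Let $(P^*,\Delta^*)$ be regular and not matched to $\tau_{\mathrm c}$, and let $t^*R(P^*,\Delta^*)=\Rc$. For all $(P,t,\Delta)$ in a neighborhood of $(P^*,t^*,\Delta^*)$, and every source $P_V$,
\begin{align}\label{eq:main}
\EJ(P_V,t,\Delta)\le tD(P\|P_V)+E_{\mathrm r}(tR(P,\Delta)).
\end{align}
The bound also holds for exponents achieved along subsequences of blocklengths.
\end{theorem}

Near $(P^*,t^*,\Delta^*)$, we may therefore replace $E_{\mathrm{sp}}$ by $E_{\mathrm r}$ in \eqref{eq:cs}. The proof uses Theorem~\ref{thm:digital} to extract a channel code with no loss of rate, and then applies the following fact about channel coding.

\begin{lemma}\label{lem:channel}
For every $p\in(0,\frac12)$ there is $R_*\in(0,\Rc)$ such that channel codes of length $n$ with at least $e^{nR_*-o(n)}$ codewords have maximal error probability at least $e^{-n(E_0-R_*)-o(n)}$.
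\end{lemma}

Lemma~\ref{lem:channel} is not new: it is due to \cite{barg} for $p>0.046$, and \cite{burnashev} treats smaller $p$. We include a short proof that covers every $p$.

\subsection{General Sources}
For fixed $P_V$ and $\Delta$, define
\begin{align}
\Psi\triangleq\max_P\big[R(P,\Delta)-D(P\|P_V)\big].
\end{align}
Among the maximizers, let $P^*$ have the largest $R(P,\Delta)$, and put $t_{\mathrm c}=\Rc/R(P^*,\Delta)$.

The pair $(P^*,\Delta)$ is regular. Indeed, $R(P^*,\Delta)\ge\Psi\ge R(P_V,\Delta)>0$. If $P^*$ missed a letter, moving mass $\epsilon$ to that letter would reduce the divergence by order $\epsilon\log(1/\epsilon)$. The rate-distortion function would remain at least $(1-\epsilon)R(P^*,\Delta/(1-\epsilon))=R(P^*,\Delta)-O(\epsilon)$, contradicting maximality.

\begin{corollary}\label{cor:general}
Let $\Delta>0$ and $R(P_V,\Delta)>0$. Suppose that $(P^*,\Delta)$ is not matched to $\tau_{\mathrm c}$, which holds for all but finitely many $p$. Then there is $t_0<t_{\mathrm c}$ such that
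\begin{align}
\EJ(P_V,t,\Delta)=E_0-t\Psi,\qquad t_0\le t\le t_{\mathrm c}.
\end{align}
For $t_0\le t<t_{\mathrm c}$, this is strictly below the sphere-packing bound in \eqref{eq:cs}.
\end{corollary}

The lower bound follows from \eqref{eq:cs} and $E_{\mathrm r}(R)\ge E_0-R$. The upper bound is \eqref{eq:main} with $P=P^*$. The right side of \eqref{eq:cs} can equal $E_0-t\Psi$ only if some maximizer $P$ has $tR(P,\Delta)=\Rc$, which is impossible for $t<t_{\mathrm c}$.

\subsection{The Binary Symmetric Source}
For the uniform binary source with Hamming distortion, $B=W_\Delta$. Matching then means $\Delta=\tau$, that is, $t=1$.

\begin{corollary}\label{cor:bss}
Consider the binary symmetric source with Hamming distortion. Fix $t>\Rc/\log2$, and write $R=t(\log2-h(\Delta))$. There is $\epsilon=\epsilon(t,p)>0$ such that, for every $\Delta\in(0,\frac12)$ with $\Rc-\epsilon<R<\Rc$,
\begin{align}
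\EJ=\begin{cases}E_{\mathrm r}(R),&t\ne1,\\ E_{\mathrm{sp}}(R),&t=1.\end{cases}
\end{align}
\end{corollary}

For $t\neq1$, apply Theorem~\ref{thm:main} with $P$ uniform, and use \eqref{eq:cs} together with the fact that the uniform distribution maximizes $R(P,\Delta)$. For $t=1$, uncoded transmission has exponent $D(\Delta\|p)=E_{\mathrm{sp}}(R)$.

\section{Proofs}\label{sec:proof}
\emph{Proof of Lemma~\ref{lem:list}.}
Condition \eqref{eq:L1} holds with high probability by Hoeffding's inequality. Under it, the transition probability from $\bv$ to $\by_1$ is $e^{-(n-N)h(\tau)+O(n^{2/3})}$. Outputs of probability less than $2^{-(n-N)}/n$ have total probability at most $1/n$, so Bayes' rule gives \eqref{eq:L2}. Under \eqref{eq:L1}, the likelihood ratio of $W_\tau$ to $W$ on $J^c$ is $e^{(n-N)E_\tau+O(n^{2/3})}$. Markov's inequality then gives \eqref{eq:L3}.\hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{lem:analog}.}
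Enlarge $\epsilon_n$ so that $\epsilon_n\ge n^{-1/4}$ and $\epsilon_nn$ bounds the $o(n)$ terms in \eqref{eq:opt} and \eqref{eq:cover}.

\emph{Step 1: Choice of $J$.}
Let $A_s$ contain each coordinate independently with probability $s$, and put
\[
e(s)=\frac1n\sum_j\E_{A_s}H(X_j|\bY_{\sim j},\bX_{A_s\setminus j}).
\]
This function is bounded and nonincreasing. Divide $[\epsilon_n,\sqrt{\epsilon_n}]$ into $\lceil\sqrt{\log(1/\epsilon_n)}\rceil$ intervals with equal endpoint ratios. One of them, $[s_0,2s_1]$, has $e(s_0)-e(2s_1)\to0$, and $s_0=o(s_1)$.

Draw $A$ and $J_0$ independently with densities $s_0$ and $s_1$. Put $J=J_0\setminus A$ and $\hat\xi_j=\E[X_j|\bY_{\sim j},\bX_{A\setminus j}]$. With high probability, $N=|J|\sim s_1n$ and $|A|+\epsilon_nn=o(N)$. Choose $b'\in(0,\frac12)$ with $h(b')<b$. We claim that $A$ and $J$ can be fixed so that, in addition,
\begin{align}
\sum_{j\in J}I(X_j;\bX_{J\setminus j}|\bY_{\sim j},\bX_A)&=o(N),\label{eq:pin}\\
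\PP\Big[\sum_{j\in J}|X_j-\hat\xi_j|\ge b'N/2\Big]&\to1.\label{eq:unpred}
\end{align}
The mean of the sum in \eqref{eq:pin} is at most $s_1n(e(s_0)-e(2s_1))$. For \eqref{eq:unpred}, note that the signs of the $\hat\xi_j$ form a word determined by $(\bY,\bX_A)$. Sum over all values of this pair. The probability that the noise weight is within $n^{2/3}$ of $\tau n$, and that $\bX$ is within distance $b'n$ of that word, is at most
\[
2^{n+|A|}\,e^{nh(b')}\,e^{-n(R_\tau+b)}\,e^{-nh(\tau)+o(n)}\to0.
\]
Hence $\sum_{j\le n}|X_j-\hat\xi_j|\ge b'n$ with high probability. The set $J_0$ is independent of these summands, and removing $A$ changes the sum by $o(N)$. Markov's inequality now gives the claim.

\emph{Step 2: Side information that makes $\bX_J$ almost memoryless.}
Let $K$ be uniform on $J$ and independent of everything else. For $j\in J$, put $\xi_j=\E[X_j|\bY_{J^c},\bX_A,\bX_{J\setminus j}]$. By \eqref{eq:pin} and Pinsker's inequality, $\E|\xi_K-\hat\xi_K|\le\delta^2$ for some $\delta\to0$ with $\delta\ge N^{-1/2}$.

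Let $U_j$ be the cell containing $\xi_j$ in a grid of mesh $\delta$. By averaging, the offset of the grid can be chosen so that $\xi_K$ and $\hat\xi_K$ lie in different cells with probability at most $\delta$. Fano's inequality gives $H(\bs U_J|\bY,\bX_A)=o(N)$. Let $T$ be the joint type of $(\bX_J,\bs U_J)$, so that $H(T)=O(\sqrt N\log N)$. Define
\[
G=(\bY_{J^c},\bX_A,\bs U_J,T).
\]
This is a function of $(\bX,\bY_{J^c})$, and $H(G|\bY)=o(N)$. Therefore
\begin{align}\label{eq:budget}
I(\bV;G,\bY_J)\le nR_\tau+o(N).
\end{align}

Conditionally on $G$, compare the law of $\bX_J$ with $\prod_jP_{X_K|U_K}(\cdot|U_j)$. The conditional divergences before and after the channel are
\[
D_X=NH(X_K|U_K)-H(\bX_J|G),\qquad D_Y=NH(Y_K|U_K)-H(\bY_J|G).
\]
The channel $W_\tau$ copies its input with probability $1-2\tau$ and otherwise outputs a uniform bit. Convexity and tensorization give $D_Y\le(1-2\tau)D_X$. On the other hand,
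\begin{align*}
H(\bX_J|G,\bY_J)&\ge\sum_{j\in J}H(X_j|\bY,\bX_A,\bX_{J\setminus j})-o(N)\\
&=NH(X_K|\xi_K,Y_K)-o(N)=NH(X_K|U_K,Y_K)-o(N).
\end{align*}
The last step uses $|\E[X_K|U_K]-\xi_K|\le\delta$ and uniform continuity. Thus $D_X-D_Y=o(N)$, and so both $D_X$ and $D_Y$ are $o(N)$. Since $H(\bX_J|G)\le NH(X_K|U_K,T)$, it follows that
\begin{align}\label{eq:XT}
I(X_K;T|U_K)\to0.
\end{align}
Also, $I(\bV;\bY_J|G)=NI(X_K;Y_K|U_K)-D_Y\ge NI(X_K;Y_K|U_K,T)-o(N)$. By \eqref{eq:budget},
\begin{align}\label{eq:G}
I(\bV;G)\le nR_\tau-NI(X_K;Y_K|U_K,T)+o(N).
\end{align}

\emph{Step 3: A better test channel on $J$.}
Put $m=\E[X_K|U_K,T]$, $q=\E[m^2|T]$ and $\rho=1-2\tau$. Fix $\kappa>0$. For a type $T$ with $\kappa\le q\le1-\kappa$, consider the channel
\[
\tilde W(y|x,u)=\tfrac12\big[1+y\big(\rho x+\eta(m-(q-\zeta)x)\big)\big],\qquad \zeta=\frac{\rho\kappa^2}{2\artanh\rho},
\]
with input $(X,U)\sim T$. At $\eta=0$ it is $W_\tau$. There, the derivatives in $\eta$ of $D(\tilde W\|W|T)$ and $I(X;\tilde Y|U)$ are, respectively,
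\begin{align*}
&\zeta\big(\artanh\rho-\artanh(1-2p)\big)<0,\\
&\zeta\artanh\rho-(1-q+\zeta)\,\E[m\artanh(\rho m)|T]\le-\rho\kappa^2/2.
\end{align*}
The second derivatives are uniformly bounded for small $\eta$. A fixed small $\eta$ therefore lowers both quantities by at least $c(\kappa)>0$.

For all other types, use $W_{\tau'}$, where $\tau'\uparrow\tau$ is defined by $NE_{\tau'}=NE_\tau-2\epsilon_nn$. This changes the single-letter mutual information by $o(1)$. Let $\tilde{\bY}_J$ be the resulting output, and put $\tilde{\bY}=(\bY_{J^c},\tilde{\bY}_J)$. Since $I(\bV;\tilde{\bY}_J|G)\le NI(X_K;\tilde Y_K|U_K,T)$, \eqref{eq:G} gives
\begin{align}\label{eq:less}
I(\bV;\tilde{\bY})\le nR_\tau-c(\kappa)N\,\PP[\kappa\le q\le1-\kappa]+o(N).
\end{align}

Apply Hoeffding's inequality on $J^c$, and then conditionally on $J$. Except with probability $e^{-cn^{1/3}}$, the log-likelihood ratio of $P_{\tilde{\bY}|\bV}$ to $W^n$ is at most $nE_\tau-2\epsilon_nn+n^{2/3}$. By \eqref{eq:opt}, $g(\tilde{\bY})$ fails to cover $\bV$ with probability $o(1/n)$. Hence, by \eqref{eq:cover},
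\[
H(\bV|\tilde{\bY})\le\E[-\log B^k(\bV|g(\tilde{\bY}))]\le H(\bV)-nR_\tau+o(N).
\]
Comparison with \eqref{eq:less} shows that $\PP[\kappa\le q\le1-\kappa]\to0$ for every $\kappa>0$.

\emph{Step 4: Conclusion.}
Let $m_j$ be the value of $m$ when $K=j$. Since $|X_j-m_j|=1-X_jm_j$, we have $1-q=\frac1N\sum_{j\in J}|X_j-m_j|$. By \eqref{eq:XT}, $\E|m-\hat\xi_K|\to0$. So \eqref{eq:unpred} gives $q\le1-b'/3$ with high probability. By Step~3, $q\to0$ in probability, and hence $H(X_K|U_K)\to\log2$. Together with $D_X=o(N)$, this proves \eqref{eq:analog}.\hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{lem:rigid}.}
We write $\tau$ for $\tau_N$ until the final limit. The proof uses a small parameter $\sigma$. Here $o(\sigma N)$ denotes a term whose ratio to $\sigma N$ vanishes when first $N\to\infty$ and then $\sigma\to0$. Constants depend only on $B$ and the limiting $\tau$. Put
\[
w=\sigma N(1-2\tau)\log\frac{1-\tau}{\tau}.
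\]

\emph{Step 1: Smoothness of the decoder.}
Let $Z_j$ be the indicator of $X_j\ne Y_j$. Obtain $\bY'$ by flipping each $Y_j$ independently, with probability $\sigma/(2\tau)$ if $Z_j=1$ and $\sigma/(2(1-\tau))$ if $Z_j=0$. Let $F_j$ indicate a flip. Then $\bY$ and $\bY'$ are exchangeable given $(\bV,\bX)$. The vector $\bs F$ is i.i.d.\ Bernoulli$(\sigma)$ and independent of $\bY$, and
\begin{align}\label{eq:IF}
I(\bs F;\bV,\bX|\bY)=I(\bs F;\bs Z)\le C\sigma N.
\end{align}
By \eqref{eq:bhat} and exchangeability,
\[
H(\bV|\bY)+\Gamma=\E\Big[-\log\sqrt{B^k(\bV|g(\bY))B^k(\bV|g(\bY'))}\Big]\ge H(\bV|\bY,\bY')+c\,\E\,\dH(g(\bY),g(\bY')).
\]
Therefore
\begin{align}\label{eq:lip}
\varphi_N(\sigma)\triangleq\frac1N\E\,\dH(g(\bY),g(\bY'))\le C\sigma+o(1).
\end{align}

Let $e_a$ be the unit vector indexed by $a$. Expand $f(\by)=(e_{g_i(\by)})_{i\le k}$ in the Walsh basis. Then
\[
N\varphi_N(\sigma)=\sum_S\big(1-(1-2\sigma)^{|S|}\big)\|\hat f(S)\|^2,
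\]
which is increasing and concave in $\sigma$. Along a subsequence, $\varphi_N$ converges to a concave function $\varphi$ with $0\le\varphi(\sigma)\le C\sigma$. So $\varphi(\sigma)/\sigma$ has a finite limit at zero. Let $r_i(\by)$ be the law of $g_i(\bY')$ given $\bY=\by$. Parseval's identity gives
\begin{align}\label{eq:spread}
\E\sum_i\|r_i(\bY)-e_{g_i(\bY)}\|^2=N\big[2\varphi_N(\sigma)-\varphi_N(2\sigma(1-\sigma))\big]=o(\sigma N).
\end{align}

\emph{Step 2: The cost of extra noise.}
We claim that
\begin{align}\label{eq:u}
u\triangleq\E\sum_iD(B_{g_i(\bY)}\|B_{g_i(\bY')})\le w+o(\sigma N).
\end{align}
Factor the channel as $\bX\to\bY^-\to\bY$, where the second stage is $W_\sigma^N$. The pair $(\bY^-,\bY)$ has the same law as $(\bY,\bY')$. The function $\Phi(r)=-\log\sum_v\prod_bB_b(v)^{r(b)}$ is smooth on the simplex. Its Taylor expansion at $e_a$ gives
\[
\Phi(r)\ge\sum_br(b)D(B_a\|B_b)-C\|r-e_a\|^2.
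\]
Average $-\log B^k(\bV|g(\bY))$ over $\bY$ given $(\bV,\bY^-)$. Gibbs' inequality and \eqref{eq:spread} yield
\[
H(\bV|\bY)+\Gamma\ge H(\bV|\bY^-)+\E\sum_i\Phi(r_i(\bY^-))\ge H(\bV|\bY^-)+u-o(\sigma N).
\]
Finally, $H(\bV|\bY)-H(\bV|\bY^-)\le I(\bX;\bY^-|\bY)=w+o(\sigma N)$. This proves \eqref{eq:u}.

\emph{Step 3: A weakly correlated copy of the source.}
Given $\bY$, generate $\tilde V_i$ from $(V_1,\dots,V_i)$ with fresh randomness, using a maximal coupling of $P_{V_i|\bV_{<i},\bY}$ and $B_{g_i(\bY)}$. Given $\bY$, the variable $\tilde V_i$ is independent of $(\bV_{<i},\tilde{\bV}_{<i})$. In particular, $\tilde{\bV}$ has law $B^k(\cdot|g(\bY))$.

Let $\delta_i$ be the total variation distance in the $i$-th coupling. Pinsker's inequality and the chain rule give $\E\sum_i\delta_i^2\le\Gamma/2$. The probability of $V_i\ne\tilde V_i$ is at most $\delta_i/\min_{a,v}B_a(v)$, whether we condition on $(\bY,\bV)$ or on $(\bY,\bV_{<i},\tilde{\bV})$. By Jensen's inequality,
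\begin{align}\label{eq:marton}
\E\sum_i\PP[V_i\ne\tilde V_i|\bY,\bV]^2+\E\sum_i\PP[V_i\ne\tilde V_i|\bY,\tilde{\bV}]^2\le C\Gamma.
\end{align}

Fix $\theta\in(0,1)$. Form $\tilde{\bV}^*$ by keeping each $\tilde V_i$ with probability $\theta$, and otherwise redrawing it from $B_{g_i(\bY)}$. Then draw $(\bV^*,\bX^*)$ from $P_{\bV\bX|\bY\tilde{\bV}}(\cdot|\bY,\tilde{\bV}^*)$. The starred variables have the same joint law with $\bY$ as the unstarred ones. Given $\bY$, we have the Markov chain
\[
\bY'-(\bV,\bX)-\tilde{\bV}-\tilde{\bV}^*-(\bV^*,\bX^*).
\]

Let $L(\bv)=\log[B^k(\bv|g(\bY))/B^k(\bv|g(\bY'))]$. Exchangeability gives $\E L(\bV)=0$. Coordinate $i$ contributes a bounded amount to $L(\bV)-L(\tilde{\bV})$, and only if both $g_i(\bY)\ne g_i(\bY')$ and $V_i\ne\tilde V_i$. These two events are independent given $(\bY,\bV)$. The Cauchy--Schwarz inequality, \eqref{eq:lip} and \eqref{eq:marton} show that
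\[
\E|L(\bV)-L(\tilde{\bV})|\le C\sqrt{N\Gamma}=o(N).
\]
Conditioning on $(\bY,\tilde{\bV}^*)$ gives the same bound for the starred pair. Since $\E L(\tilde{\bV}^*)=\theta\,\E L(\tilde{\bV})+(1-\theta)u$, we obtain
\begin{align}\label{eq:Lup}
\E L(\bV^*)\le(1-\theta)w+o(\sigma N).
\end{align}

\emph{Step 4: The copy must have correlated noise.}
Let $Z_j^*$ be the indicator of $X_j^*\ne Y_j$, and put
\[
S(\theta)=\frac{1}{N\tau(1-\tau)}\sum_j\operatorname{Cov}(Z_j,Z_j^*).
\]
This number does not depend on $\sigma$. Gibbs' inequality and $H(\bY)=H(\bY')$ give
\begin{align}
\E L(\bV^*)&\ge H(\bV^*|\bY')-H(\bV^*|\bY)-\Gamma=H(\bY'|\bV^*)-H(\bY|\bV^*)-\Gamma\nonumber\\
&\ge H(\bY'|\bV^*,\bX^*)-Nh(\tau)-o(N),\label{eq:Llow}
\end{align}
where the last step uses $H(\bX|\bV)=o(N)$.

For any distribution $Q$,
\[
D(\theta Q+(1-\theta)B_a\|B_a)\le\theta^2\chi^2(Q\|B_a)\le C\theta^2D(Q\|B_a).
\]
Tensorization and \eqref{eq:IF} therefore give $I(\bs F;\bV^*,\bX^*|\bY)\le C\theta^2\sigma N$. If $\bs F$ were independent of $(\bV^*,\bX^*,\bY)$, then $\bY'$ would be the output of $W_{\tau_\sigma}^N$ with input $\bX^*$, where $\tau_\sigma=\tau+\sigma(1-2\tau)$. By data processing,
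\[
H(\bY'|\bV^*,\bX^*)\ge\E[-\log W_{\tau_\sigma}^N(\bY'|\bX^*)]-C\theta^2\sigma N.
\]
From the definition of the flips,
\[
\frac1N\E\,\dH(\bX^*,\bY')=\tau_\sigma-\frac2N\sum_j\operatorname{Cov}(F_j,Z_j^*)=\tau_\sigma-\sigma(1-2\tau)S(\theta).
\]
Substitution in \eqref{eq:Llow} gives $\E L(\bV^*)\ge(1-S(\theta))w-C\theta^2\sigma N-o(\sigma N)$. Comparing with \eqref{eq:Lup},
\begin{align}\label{eq:S}
\liminf_NS(\theta)\ge\theta-C\theta^2.
\end{align}

\emph{Step 5: One source letter determines the noise.}
Given $\bY$, the letters of $\tilde{\bV}$ are independent, and each $Z_j$ is Bernoulli$(\tau)$. Let $f_{j,\ell}$ be the degree-$\ell$ part of $\E[Z_j-\tau|\bY,\tilde{\bV}]$ in the orthogonal (Hoeffding) decomposition with respect to these letters. Then
\[
\operatorname{Cov}(Z_j,Z_j^*)=\sum_{\ell\ge1}\theta^\ell\,\E f_{j,\ell}^2\le\theta\,\E f_{j,1}^2+\theta^2\tau(1-\tau).
\]
Letting $\theta\to0$ in \eqref{eq:S} shows that $\frac1N\sum_j\E f_{j,1}^2\to\tau(1-\tau)$. Equivalently, $\frac1N\sum_j\E(Z_j-\tau-f_{j,1})^2\to0$. Choose suitable $j$ and $\by$ for each $N$. We obtain sums $\sum_i\psi_i(\tilde V_i)$ of independent centered terms that converge, in law and in variance, to the centered Bernoulli$(\tau)$ law.

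One term must carry all but $o(1)$ of the variance. Otherwise, along a subsequence, the terms split into two groups whose variances are bounded away from zero. Since $B$ is positive, $\E\psi_i^4\le C(\E\psi_i^2)^2$, so both group sums have bounded fourth moments. Their subsequential limits are then independent and nondegenerate. The sum of two such variables has at least three points in its support, a contradiction.

Thus a single term $\psi_i(\tilde V_i)$ converges to the two-point law. With $a=g_i(\by)$ and $\mcl S=\{v:\psi_i(v)>\frac12-\tau\}$, we get $B_a(\mcl S)\to\tau$. There are finitely many pairs $(a,\mcl S)$, so \eqref{eq:match} holds.\hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm:digital}.}
Since $p_e\to0$, \eqref{eq:cover} and data processing give $H(\bX)\ge nR_\tau-o(n)$. Suppose that the reverse inequality fails. Then, along a subsequence and for some $b>0$, the codewords of probability at most $e^{-n(R_\tau+2b)}$ have total probability at least $b$. Restrict $\mcl A$ to their preimages. The resulting sequence is $\tau$-optimal and satisfies the hypothesis of Lemma~\ref{lem:analog}. Take $J$ from that lemma, so large that $n^{3/4}$ and the $o(n)$ terms in \eqref{eq:opt} and \eqref{eq:cover} are all $o(N)$.

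By \eqref{eq:analog} and Lemma~\ref{lem:list}, we can fix $\by_1$ with $H(\bX_J|\bY_1=\by_1)=N\log2-o(N)$ and $\PP[\bV\in\mcl L(\by_1)|\by_1]\ge\frac34$. Put
\[
\mcl F_{\bz}=\{\bv\in\mcl L(\by_1):(\bx_{\bv})_J=\bz\},\qquad \mcl G=\{\bz:\PP[\bV\in\mcl F_{\bz}|\by_1]\ge2^{-N}/4\}.
\]
Given $\by_1$, the event $\bX_J\in\mcl G$ has probability at least $\frac12$, so $|\mcl G|\ge2^Ne^{-o(N)}$. For $\bz\in\mcl G$, \eqref{eq:L2} gives
\begin{align}\label{eq:fiber}
\log|\mcl F_{\bz}|\ge\log|\mcl A|-N\log2-(n-N)R_\tau-o(N).
\end{align}

We now build a system with exactly uniform input. Let $\bar{\bX}$ be uniform on $\{-1,1\}^N$, let $\bz(\bar{\bX})$ be a nearest point of $\mcl G$, and draw $\bar{\bV}$ uniformly from $\mcl F_{\bz(\bar{\bX})}$. By the bounded-differences inequality, $\dH(\bar{\bX},\mcl G)=o(N)$ except with probability $n^{-2}$. Since $\bar{\bV}$ determines $\bz(\bar{\bX})$, we have $H(\bar{\bX}|\bar{\bV})=o(N)$.

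Let $\bar{\bY}$ be the output of $W_{\tau_N}^N$ with input $\bar{\bX}$. Except with probability $O(n^{-2})$,
\[
W_{\tau_N}^N(\bar{\bY}|\bar{\bX})\le e^{NE_{\tau_N}+o(N)}\,W^N(\bar{\bY}|\bz(\bar{\bX})).
\]
By \eqref{eq:L3}, $p_e(\bar{\bV},\by_1)\le e^{-NE_\tau+o(N)}$. If $\tau_N\uparrow\tau$ slowly enough, then $g(\by_1,\bar{\bY})$ covers $\bar{\bV}$ except with probability $O(n^{-2})$. By \eqref{eq:cover},
\[
\E[-\log B^k(\bar{\bV}|g(\by_1,\bar{\bY}))]\le\log|\mcl A|-nR_\tau+o(N).
\]
On the other hand, \eqref{eq:fiber} gives
\[
H(\bar{\bV}|\bar{\bY})\ge H(\bar{\bV}|\bar{\bX})+Nh(\tau_N)-H(\bar{\bX}|\bar{\bV})\ge\log|\mcl A|-nR_\tau-o(N).
\]
Lemma~\ref{lem:rigid} now shows that the pair is matched, a contradiction. Hence $H(\bX)=nR_\tau+o(n)$.

For the second statement, \eqref{eq:bhat} and \eqref{eq:cover} give
\[
H(\bV|\bY,\bY')+c\,\E\,\dH(g(\bY),g(\bY'))\le H(\bV)-nR_\tau+o(n).
\]
Since $H(\bV|\bY,\bY')\ge H(\bV)-H(\bX)$, \eqref{eq:stable} follows.\hfill$\square$

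\medskip
\emph{Proof of Theorem~\ref{thm:main}.}
Put $\tau=\tau_{\mathrm c}$, and let $B$ be the backward channel of $(P^*,\Delta^*)$. Suppose that \eqref{eq:main} fails for triples $(P_l,t_l,\Delta_l)\to(P^*,t^*,\Delta^*)$. By the sphere-packing bound, $R_l\triangleq t_lR(P_l,\Delta_l)<\Rc$. Condition on source types tending to $P_l$. For each $l$ we obtain $\gamma_l>0$ and codes, for infinitely many $n$, such that $\bV$ has the uniform law $\mu$ on a type class and
\begin{align}\label{eq:toogood}
p_e\le e^{-n(E_0-R_l+\gamma_l)}.
\end{align}
This exponent exceeds $\Ec$. By Lemma~\ref{lem:list} with $J$ empty, the error probability over $W_\tau$ vanishes for each $l$.

Below, $\omega$ denotes positive quantities that do not depend on $n$ and tend to zero as $l\to\infty$. Statements hold for fixed large $l$ and all sufficiently large $n$. We omit the index $l$.

\emph{Step 1: The reproduction is almost a function of the source.}
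Let $\bY,\bY'$ be conditionally independent outputs of $W_\tau^n$. Then $\E\,\dH(g(\bY),g(\bY'))\le\omega n$. Otherwise, choosing one sufficiently long code for each of infinitely many $l$ would give a $\tau$-optimal sequence violating \eqref{eq:stable}. Consequently there is a map $\bs a:\mcl V^k\to\hat{\mcl V}^k$ with
\begin{align}\label{eq:center}
\PP[\dH(g(\bY),\bs a(\bV))\le\omega n]\ge0.9.
\end{align}

\emph{Step 2: Volume bounds.}
Let $\mcl D(\hat{\bv})$ be the set covered by $\hat{\bv}$. Counting joint types gives $\mu(\mcl D(\hat{\bv}))\le e^{-nR+o(n)}$. By \eqref{eq:B}, every $\bv\in\mcl D(\hat{\bv})$ has $\mu(\bv)\le e^{-n(\Rc-\omega)}B^k(\bv|\hat{\bv})$. This remains true, with a larger $\omega$, if the threshold is increased by $\omega$. With \eqref{eq:bhat},
\begin{align}\label{eq:inter}
\mu(\mcl D(\hat{\bv})\cap\mcl D(\hat{\bv}'))\le e^{-n(\Rc-\omega)-c\,\dH(\hat{\bv},\hat{\bv}')}.
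\end{align}

Let $\mcl A_0$ be the set of sequences whose conditional error probability is at most $e^{-n\Ec}$, so that $\mu(\mcl A_0)\to1$. Define $b_0$ by $b_0\log\frac{1-p}{p}=\Ec/2$. If $\bv\in\mcl A_0$ and $\dH(\bx_{\bv},\bx)\le b_0n$, then the decoder covers $\bv$ with probability at least $1-e^{-n\Ec/2}$ when $\bx$ is sent over $W$. Some single reproduction therefore covers half of all such $\bv$. Hence, for every $\bx$,
\begin{align}\label{eq:cluster}
\mu\{\bv\in\mcl A_0:\dH(\bx_{\bv},\bx)\le b_0n\}\le e^{-nR+o(n)}.
\end{align}

\emph{Step 3: Conflicts.}
Define $\beta$ by $R=(1-\beta)\Rc+\beta R_*$, with $R_*$ from Lemma~\ref{lem:channel}. Then $0<\beta\le\omega$. Let $J$ be the last $N=\lfloor\beta n\rfloor$ coordinates, and let $\bY_1=\bY_{J^c}$. Take $\mcl L(\by_1)$ from Lemma~\ref{lem:list} and intersect it with $\mcl A_0$. Given $\by_1$, write $Q$ for the posterior law of $\bV$, and define $\mcl F_{\bz}$ as in the previous proof. We use three terms.
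\begin{itemize}
\item A word $\bz$ is \emph{heavy} if $Q(\mcl F_{\bz})\ge2^{-N}/n$.
\item A reproduction $\hat{\bv}$ \emph{serves} $\bz$ if $Q(\mcl F_{\bz}\cap\mcl D(\hat{\bv}))\ge\frac23Q(\mcl F_{\bz})$.
\item Two words \emph{conflict}, written $\bz\sim\bz'$, if one reproduction serves both.
\end{itemize}
Two reproductions serving a heavy word $\bz$ both cover a common third of $\mcl F_{\bz}$. By \eqref{eq:L2}, this part has $\mu$-measure at least $e^{-n(\Rc+\omega)}$. By \eqref{eq:inter}, the two reproductions are within Hamming distance $\omega n$.

With high probability, $\bV\in\mcl L(\bY_1)$ and $\bX_J$ is heavy. Also, $g(\bY)$ serves $\bX_J$ with high probability. This is because $\bY_J$ is independent of $\bV$ given $(\bY_1,\bX_J)$, and the error probability over $W_\tau$ vanishes.

Suppose that these events and the event in \eqref{eq:center} occur. Then every reproduction serving $\bX_J$ is within distance $\omega n$ of $\bs a(\bV)$. Everything it covers lies in a ball $\mcl D^+(\bV)$ of distortion radius $k(\Delta+\omega)$ around $\bs a(\bV)$, and $\mu(\mcl D^+(\bV))\le e^{-n(\Rc-\omega)}$. By \eqref{eq:L2},
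\begin{align}\label{eq:conf}
\sum_{\bz'\sim\bX_J}Q(\mcl F_{\bz'})\le e^{(n-N)\Rc+o(n)}\,\mu\big(\mcl L(\bY_1)\cap\mcl D^+(\bV)\big).
\end{align}

Fix $\bV=\bv$, so that $\mcl D^+(\bv)$ does not depend on the noise. Consider $\bv'\in\mcl D^+(\bv)$ with $\dH(\bx_{\bv'},\bx_{\bv})>b_0n$. For large $l$, the two codewords differ in at least $b_0n/2$ coordinates of $J^c$. Their distances to $\bY_1$ then differ on average by at least $(1-2\tau)b_0n/2$. By Hoeffding's inequality, both satisfy \eqref{eq:L1} with probability at most $e^{-c_1n}$, where $c_1>0$ depends only on $p$. Using \eqref{eq:cluster} for the remaining $\bv'$,
\[
\E\big[\mu(\mcl L(\bY_1)\cap\mcl D^+(\bV));\ \bV\in\mcl L(\bY_1)\big]\le e^{-nR+o(n)}+e^{-n(\Rc-\omega+c_1)}.
\]
Fix $l$ so large that $\omega<c_1$. The first term dominates, so the losses $\omega$ disappear from the exponent. By Markov's inequality and \eqref{eq:conf}, with probability at least $0.9-o(1)$, all the events above occur and
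\begin{align}\label{eq:degree}
\sum_{\bz'\sim\bX_J}Q(\mcl F_{\bz'})\le e^{-NR_*+o(n)}.
\end{align}

\emph{Step 4: Extracting a channel code.}
For some $\by_1$, the words $\bz$ that are served by some reproduction and satisfy \eqref{eq:degree} have $\sum_{\bz}Q(\mcl F_{\bz})\ge\frac12$. Select such words one at a time, as in the Gilbert--Varshamov construction, each time discarding all words that conflict with the selected one. This produces at least $e^{NR_*-o(n)}$ words, no two of which conflict.

Use these words as a channel code for $W^N$. Decode $\by_J$ to the selected word served by $g(\by_1,\by_J)$, which is unique if it exists. By Markov's inequality, \eqref{eq:L3} and \eqref{eq:toogood}, the maximal error probability is at most
\[
3\,e^{-n(E_0-R+\gamma)+(n-N)\Ec+o(n)}=e^{-N(E_0-R_*)-n\gamma+o(n)}.
\]
Since $\beta$ and $\gamma$ are fixed and positive, this contradicts Lemma~\ref{lem:channel}.\hfill$\square$

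\medskip
\emph{Proof of Lemma~\ref{lem:channel}.}
Put $\tau=\tau_{\mathrm c}$, $z=2\sqrt{p(1-p)}$ and $\delta=z/(1+z)=2\tau(1-\tau)$. For a code with $M$ codewords, let
\[
\Sigma=\sum_{m\ne m'}z^{\dH(\bx_m,\bx_{m'})}.
\]

\emph{Step 1: A lower bound on $\Sigma$.}
We use a positive semidefinite minorant, as in linear programming bounds for energy \cite{cohn}. Fix $\nu=\tau+\epsilon$ with $\epsilon>0$ small, and ignore the rounding of $\nu n$. Let $\pi$ be the law of the distance between two independent uniform points of a Hamming sphere of radius $\nu n$. On its support, $\pi(sn)=e^{n\psi(s)+o(n)}$, where
\[
\psi(s)=\nu h\Big(\frac s{2\nu}\Big)+(1-\nu)h\Big(\frac s{2(1-\nu)}\Big)-h(\nu).
\]
The slope $\eta=\psi'(\delta)$ is positive and of order $\epsilon$. Moreover,
\[
\psi''(s)=-\frac1s-\frac1{2(2\nu-s)}-\frac1{2(2-2\nu-s)}\le-\frac1s-\frac1{1-s}=h''(s).
\]
Put $\pi_0(j)=\binom nj2^{-n}$ and $u(j)=2\nu(1-\nu)n-j$. Comparing $\psi$ and $h$ with their tangents at $\delta$ gives
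\begin{align}\label{eq:tilt}
\frac{\pi(j)e^{\eta u(j)}}{\E_\pi e^{\eta u}}\le e^{-nD(j/n\|\delta)+o(n)}=\pi_0(j)\,z^je^{nE_0+o(n)}.
\end{align}

Let $\ell$ be the least odd integer above $2\eta^2n$, and put $f=\sum_{i\le\ell}(\eta u)^i/i!$. Since $\ell$ is odd, $f\le e^{\eta u}$. On the sphere, $u$ is twice the inner product of the centered indicator vectors. So all powers of $u$, and hence $f$, are positive semidefinite kernels. In particular $\E_\pi u^i\ge0$. Hoeffding's bound for the hypergeometric law gives
\[
\E_\pi(e^{\eta u}-f)\le2^{-\ell}\,\E_\pi e^{2\eta u}\le2^{-\ell}e^{\eta^2n}\to0.
\]
Thus $\bar f\triangleq\E_\pi f\ge\frac12\E_\pi e^{\eta u}\ge\frac12$. Also, $f(0)\le(e\eta n/\ell)^\ell=e^{O(\epsilon^2\log(1/\epsilon))n}$.

Constants are eigenfunctions of $f$, so $f-\bar f$ is positive semidefinite too. If a sphere contains $L$ codewords, the sum of $f$ over their ordered pairs is therefore at least $L^2\bar f$. Summing over all centers and applying the Cauchy--Schwarz inequality, we obtain
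\[
\sum_{m,m'}\Big(\frac{\pi f}{\pi_0}\Big)\big(\dH(\bx_m,\bx_{m'})\big)\ge M^2\bar f.
\]
Each term with $m=m'$ is at most $e^{n[R_\nu+O(\epsilon^2\log(1/\epsilon))]}$. For small $\epsilon$ this exponent is below $\Rc$, and we choose $R_*$ strictly between the two. Passing to a subcode, assume that $M=e^{nR_*+o(n)}$. The diagonal terms are then negligible, and \eqref{eq:tilt} yields
\begin{align}\label{eq:energy}
\Sigma\ge M^2e^{-nE_0-o(n)}.
\end{align}

\emph{Step 2: From $\Sigma$ to the error probability.}
Suppose that the maximal error probability $\varepsilon$ is at most $e^{-n(E_0-R_*+\gamma)}$ for some $\gamma>0$. By \eqref{eq:energy}, $M\varepsilon/\Sigma\le e^{-n\gamma+o(n)}$. Put $s_m(\by)=\sqrt{W^n(\by|\bx_m)}$ and $s=\sum_ms_m$. Let $m_1(\by)$ maximize $s_m$. Consider the probability law
\[
\mu(m,m',\by)=s_m(\by)s_{m'}(\by)/\Sigma,\qquad m\ne m'.
\]
Given $(m,m')$, $\log(s_m/s_{m'})$ is a sum of independent, bounded, symmetric terms. Splitting according to whether it exceeds $n^{2/3}$,
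\[
\mu[m=m_1(\by)]\le e^{-cn^{1/3}}+\frac{e^{n^{2/3}}}{\Sigma}\sum_{\by}\sum_{m'\ne m_1(\by)}s_{m'}^2\le e^{-cn^{1/3}}+e^{n^{2/3}}\frac{M\varepsilon}{\Sigma}\to0.
\]
The marginal $\mu(m,\by)$ is proportional to $s_m(s-s_m)$, which is largest at $m_1$. So every decoder fails to recover $m$ under $\mu$, with probability tending to one. By data processing,
\begin{align}\label{eq:dp}
D(\mu_{\bY|m}\|W^n|\mu_m)\ge n(E_0-R_*+\gamma)-o(n).
\end{align}

Moreover, $\mu[m=m_1|\by]\ge s_{m_1}/(2s)$, so $s_{m_1}/s\to0$ in probability. Changing one output changes this ratio by a bounded factor. With high probability, then, the law of $(m,Y_j)$ given $\bY_{\sim j}$ is within a factor $1+o(1)$ of the law proportional to $s_ms$. Under the latter, $Y_j$ depends on $m$ only through the $j$-th input. With $\rho=1-2\tau$, that input and $Y_j$ have joint law
\[
P_\xi(x,y)=\frac{(1+\xi x)(1+\rho xy)(1+\rho\xi y)}{4(1+\rho^2\xi^2)}
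\]
for some $\xi\in[-1,1]$. Since $H(\bY|m)\ge\sum_jH(Y_j|m,\bY_{\sim j})$, the left side of \eqref{eq:dp} is at most $n\max_\xi D(P_{\xi,Y|X}\|W|P_{\xi,X})+o(n)$.

Put $\chi=\rho\xi^2(1-\rho^2)/(1+\rho^2\xi^2)$, so that $\E[XY]=\rho+\chi$ under $P_\xi$. Bounding divergence by $\chi^2$-divergence gives
\[
D(P_{\xi,Y|X}\|W_\tau|P_{\xi,X})\le\rho\chi\,\frac{1-\rho^2\xi^2}{1-\rho^4\xi^2}\le\rho\chi.
\]
Since $W_\tau(y|x)/W(y|x)=(1+\rho^2)/(1+\rho xy)$, we also have $\E\log(W_\tau/W)=\Ec-\chi\artanh\rho$. As $\rho\le\artanh\rho$, the maximum over $\xi$ is at most $\Ec=E_0-\Rc$. This contradicts \eqref{eq:dp}, because $R_*<\Rc$.\hfill$\square$

\end{document}
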